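# Exact sampling from Hardy-Weinberg proportions with arbitrary structural zeros

Claude

*Autonomous unpublished manuscript*

## Summary

Monte Carlo tests of Hardy-Weinberg equilibrium need random genotype tables with given allele counts. For $m$ alleles, Huber, Chen, Dinwoodie, Dobra and Nicholas showed how to draw such a table exactly in $O(m^2)$ expected operations, whatever the population size $N$, provided that no genotype, or only one homozygote, is forbidden. Here we allow any set of forbidden genotypes. After a deterministic set-up taking time polynomial in $m$ and $\log N$, each exact draw takes $O(m^2+r^c)$ expected operations on real numbers, with no dependence on $N$. Here $r\le m$ is the number of distinct rows in the pattern of zeros, and $c$ is a large absolute constant. A draw can also be made in an expected number of bit operations polynomial in $m$ and $\log N$. The main step is an exact reduction to a population of size polynomial in $m$. We solve the reduced problem with the recent approximation scheme for perfect matchings in general graphs, which is used as a cited result.

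*Some key words:* Hardy-Weinberg; Structural zero; Direct sampling; Rejection sampling; Perfect matching.

## 1 Hardy-Weinberg Proportions

Suppose that $N\ge1$ individuals carry $f_i$ copies of allele $A_i$ at an autosomal locus, and write $\mathbf F=(f_1,\ldots,f_m)$. Pair the $2N$ copies uniformly at random, and for $j\le i$ let $g_{ij}$ count the pairs $A_iA_j$. The triangular table $g$ then follows Hardy-Weinberg proportions (HWP):

$$\pi(g)=\frac{N!\,\prod_i f_i!}{(2N)!}\cdot\frac{2^{\sum_{j<i}g_{ij}}}{\prod_{j\le i}g_{ij}!}.\tag{1}$$

A lethal genotype forces its cell to be empty, and such a cell is called a structural zero. For a set $I_0$ of these cells, let $\Gamma=\Gamma(\mathbf F,I_0)$ be the set of tables with allele counts $\mathbf F$ that vanish on $I_0$. The exact test of Guo & Thompson (1992) then calls for draws from $\pi_{I_0}=\pi(\,\cdot\mid\Gamma)$.

**Direct generation.** Shuffling the copies takes time proportional to $N$, which can be exponential in the length of the input. Huber et al. (2003, 2006) replaced the shuffle by $(m^2+m)/2$ hypergeometric draws, each taking bounded expected time (Stadlober, 1990). Counting 2.65 uniforms per hypergeometric draw, Theorem 1 of Huber et al. (2003) bounds the average number of uniforms used by their Method 1 by $1.33(m^2+m)$. The method applies when $I_0$ is empty or is a single diagonal cell.

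**Structural zeros.** For other sets $I_0$, Huber et al. (2003) use importance sampling and Markov chains in the style of Diaconis & Sturmfels (1998). Neither gives exact draws, and no running time is proved. The algebraic sampler of Mano & Takayama (2021) is exact for any toric model, but it makes $N$ steps per draw.

Another approach regards a pairing as a perfect matching of the $2N$ copies. For bipartite graphs, perfect matchings can be counted approximately (Jerrum et al., 2004) and sampled exactly (Göbel et al., 2024). Approximate counting has now been extended to all graphs (OpenAI, 2026a; Liu & Meng, 2026). Applied directly, these algorithms take time polynomial in $N$, not in $\log N$. Margins written in binary are handled by OpenAI (2026b, 2026c), for rectangular tables with uniform weights.

**The present result.** Theorem 2 below treats every $I_0$. After a set-up polynomial in $m$ and $\log N$, an exact draw uses at most $(m^2+m)/2$ hypergeometric draws, as before, and on average $O(r^c)$ further uniforms. It takes $O(m^2+r^c)$ expected operations in all. When there are no zeros the algorithm is Method 1. We know of no earlier sampler for general $I_0$, exact or approximate, with running time polynomial in both $m$ and $\log N$.

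Section 2 states the problem and the results we quote. Section 3 contains the main new step, which removes the dependence on $N$. Section 4 treats small populations, and Section 5 gives the running time.

## 2 The Problem

Two examples show what has to be overcome.

*Example 1. Lethal homozygotes.* Take $m=2$ and $f_1=f_2=N$, and forbid both homozygotes. Then $\pi(\Gamma)=2^N/\binom{2N}{N}$. So even here, drawing from $\pi$ until the zeros are respected takes time exponential in $N$.

*Example 2. Rare alleles.* If every $f_i=1$, then $\pi_{I_0}$ is uniform on the perfect matchings of an arbitrary graph. By Jerrum et al. (1986), a polynomial time sampler for all $I_0$ therefore gives an approximation scheme for the number of perfect matchings. A result such as (C) below cannot be avoided.

**Weighted tables.** Let $E$ be the set of allowed cells, and let $n=|E|\le m^2$. Let $B$ be the $m\times E$ matrix whose column for cell $(i,j)$ is the sum of the $i$th and $j$th unit vectors. Then $\Gamma=\{g\in\mathbb Z_{\ge0}^E:Bg=\mathbf F\}$. Given positive rational weights $w_e$, put

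$$W(g)=\prod_{e\in E}\frac{w_e^{g_e}}{g_e!},\qquad \mu(g)=\frac{W(g)}{\sum_{h\in\Gamma}W(h)}\quad(g\in\Gamma).\tag{2}$$

Weight 1 on the diagonal and weight 2 elsewhere gives $\mu=\pi_{I_0}$. The *input length* is $m$ plus the binary length of $\mathbf F$, $E$ and $w$.

**Costs.** As is usual in random variate generation, an *operation* is an arithmetic operation or comparison on real numbers, a floor, an evaluation of $\exp$, $\log$, a square root or $\log t!$, or the drawing of a uniform. Set-up times are measured in bit operations. Section 5 also bounds the bit cost of a draw.

**Results used.** We rely on three results about matchings. Schrijver (2003) gives an account of the first two.

(A) (Edmonds & Johnson, 1970.) Let $A$ be an integer matrix in which the absolute values in each column sum to at most 2. In polynomial time one can minimize a rational linear function over the integer solutions of $Ax=b$, $0\le x\le u$, or decide that there are none.

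(B) (Edmonds, 1965.) Let a graph on $\nu$ vertices have a perfect matching and integer edge costs $c_e$. Write $\delta(U)$ for the set of edges leaving $U$. In polynomial time one can find a perfect matching $M_0$, rationals $y_v$, and rationals $z_U\ge0$ indexed by at most $\nu$ vertex sets of odd size, such that $c(M_0)=\sum y_v+\sum z_U$ and, for every edge $uv$,

$$s_{uv}:=c_{uv}-y_u-y_v-\sum_{U:\,uv\in\delta(U)}z_U\ge0.$$

(C) (OpenAI, 2026a; Liu & Meng, 2026, Theorem 1.1.) A randomized algorithm estimates the number of perfect matchings of any finite simple graph within relative error $\varepsilon$, with probability at least $1-\delta$. Its output is a nonnegative rational. Its worst-case bit time and number of fair random bits are polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$.

## 3 Reduction to a small population

We first find a table $a$ of nearly maximal weight. Capping its entries defines a second problem with a small population. A draw from that problem fluctuates too little in the capped cells, so we stretch its fluctuation by a linear map and round the result. A rejection step then removes the error. Of the quoted results, only (A) is used in this section.

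**Moves.** Let $\Lambda=\{x\in\mathbb Z^E:Bx=0\}$. A *move* is a nonzero $z\in\Lambda$ with $\|z\|_\infty\le2$ and $\|z\|_1\le2m$. A sum $x=\sum_i z^i$ is *conformal* if $|x_e|=\sum_i|z^i_e|$ for every $e$. The following decomposition is standard for incidence matrices of graphs; see Sturmfels (1996).

LEMMA 1. *Every $x\in\Lambda$ is a conformal sum of moves.*

*Proof.* Form a multigraph on the alleles with $|x_e|$ copies of $e$, red if $x_e>0$ and blue if $x_e<0$. The red and blue degrees agree at each vertex, so the edges split into closed alternating trails. A trail that visits a vertex at two positions of equal parity splits into two such trails. When no further splitting is possible, each trail visits each vertex at most twice. It then has at most $2m$ edges, and degree at most 2 in each colour. Its signed edge counts form a move. □

**A central table.** The next proof uses proximity scaling, as in Hochbaum & Shanthikumar (1990) and Eisenbrand et al. (2019).

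LEMMA 2. *In time polynomial in the input length one can decide whether $\Gamma$ is empty and, if it is not, find $a\in\Gamma$ with $W(g)\le e^{1/(2N)}W(a)$ for all $g\in\Gamma$.*

*Proof.* By (A) we find $g^0\in\Gamma$ or learn that $\Gamma$ is empty. For $0\le t\le N$, let $\varphi_e(t)$ be a rational within $1/(4nN)$ of $\log t!-t\log w_e$, computed on demand by a fixed polynomial time procedure. The second differences of $\log t!$ on this range are at least $1/N$, so $\varphi_e$ is convex. It suffices to minimize $\Phi(g)=\sum_e\varphi_e(g_e)$ on $\Gamma$.

Put $\Gamma_j=\{g\in\Gamma:g\equiv g^0\bmod 2^j\}$, so that $\Gamma_j=\{g^0\}$ when $2^j>N$. Let $g$ minimize $\Phi$ on $\Gamma_{j+1}$, and let $h$ be a minimizer on $\Gamma_j$ nearest to $g$ in $\|\cdot\|_1$. Write $(h-g)/2^j$ as a conformal sum of moves.

If there are more than $n$ moves, some nonempty subfamily has sum zero modulo 2. Let $y$ be $2^j$ times that sum. Then $g+y\in\Gamma_{j+1}$ and $h-y\in\Gamma_j$, and convexity gives

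$$\Phi(g+y)+\Phi(h-y)\le\Phi(g)+\Phi(h).$$

Thus $h-y$ is a nearer minimizer, a contradiction. Hence $h=g+2^jt$ with $\|t\|_\infty\le2n$.

To minimize over such $t$, write each $t_e$ as its least permitted value plus at most $4n$ zero-one variables. Their costs are the successive increments of $\varphi_e(g_e+2^jt_e)$, which are nondecreasing, so (A) solves the problem. After $O(1+\log N)$ rounds we reach $\Gamma_0=\Gamma$. □

**Expansion about the centre.** From now on $\Gamma$ is nonempty. Put $\alpha_e=a_e+1$ and $\sigma_e=\sqrt{\alpha_e}$. For integers $\alpha\ge1$ and $t\ge0$ define

$$\kappa(\alpha,t)=\prod_{j=0}^{t-1}(1+j/\alpha)^{-1},\qquad \kappa(\alpha,-t)=\prod_{j=1}^{t}(1-j/\alpha).$$

For $x\in\Lambda$ let

$$\rho(x)=e^{\ell(x)}\prod_e\kappa(\alpha_e,x_e),\qquad \ell(x)=\sum_e x_e\log(w_e/\alpha_e).\tag{3}$$

Then $\rho(x)=W(a+x)/W(a)$ if $a+x\in\Gamma$, and $\rho(x)=0$ otherwise. Since $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$,

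$$\left|\log\kappa(\alpha,t)+\frac{t^2}{2\alpha}\right|\le\frac{|t|}{2\alpha}+\frac{|t|^3}{\alpha^2}\qquad(|t|\le\alpha/2).\tag{4}$$

LEMMA 3. *Let $x\in\Lambda$. If $a+x\in\Gamma$, or if $x$ is supported on cells with $a_e\ge2$, then $\ell(x)\le4\sum_e|x_e|/\alpha_e$.*

*Proof.* In either case, each move $z$ in a conformal decomposition of $x$ has $a+z\in\Gamma$. Hence $\rho(z)\le e^{1/(2N)}$ and $z_e>-\alpha_e$. Using $-\log(1-u)\le2u$ on $[0,2/3]$, the cases $z_e=\pm1,\pm2$ all give $-\log\kappa(\alpha_e,z_e)\le3|z_e|/\alpha_e$. Also $1/(2N)\le1/\alpha_e$ for every $e$. By (3), $\ell(z)\le4\sum_e|z_e|/\alpha_e$. Now sum over the moves. □

**The capped problem.** Set

$$k=\max(m^2,10^4),\qquad R=k^2,\qquad T_1=k^{14},\qquad T_2=k^{21},$$

so that $n\le k$ and $m\le\sqrt k$. Define

$$\alpha'_e=\min(\alpha_e,T_2),\qquad a'_e=\alpha'_e-1,\qquad w'_e=w_e\alpha'_e/\alpha_e,\qquad \sigma'_e=\sqrt{\alpha'_e}.$$

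Let $W'$ and $\mu'$ be given by (2) for the cells $E$, weights $w'$ and allele counts $Ba'$. This population has size at most $k^{22}$. Define $\rho'$ by (3) with $\alpha'$ and $w'$ in place of $\alpha$ and $w$. Because $w'_e/\alpha'_e=w_e/\alpha_e$, the linear term $\ell$ is the same in both problems.

LEMMA 4. *For all $x\in\Lambda$,*

$$\rho(x)\le\exp\Big(750n-\sum_e|x_e|/\sigma_e\Big),\qquad \rho'(x)\le\exp\Big(750n-\sum_e|x_e|/\sigma'_e\Big).$$

*Proof.* Let $\sigma=\sqrt\alpha\ge1$. For $t$ of either sign,

$$\kappa(\alpha,t)\,e^{4|t|/\alpha+|t|/\sigma}\le\prod_{j=0}^{|t|-1}\frac{e^{5/\sigma}}{1+j/\alpha}.$$

A factor exceeds 1 only if $j<\alpha(e^{5/\sigma}-1)\le\sigma(e^5-1)$. There are at most $e^5\sigma$ such factors, so the product is at most $\exp(5e^5)<e^{750}$. When $\rho(x)>0$, Lemma 3 now gives the first bound. When $\rho'(x)>0$ we have $a+x\ge a'+x\ge0$. Lemma 3 then gives $\ell(x)\le4\sum_e|x_e|/\alpha'_e$, and the second bound follows in the same way. □

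**Rounding.** Call a cell *large* if $\alpha_e\ge T_1$. Let $L$ be the set of large cells, and let $S=E\setminus L$. Put

$$V=\{v\in\mathbb R^E:Bv=0,\ v_S=0\},\qquad \|u\|^2=\sum_e\frac{u_e^2}{\alpha_e},\qquad \|u\|_*^2=\sum_e\frac{u_e^2}{\alpha'_e}.$$

Then

$$\|u\|^2\le\|u\|_*^2\le\|u\|^2+\|u\|_1^2/T_2.\tag{5}$$

Scan the cells in nonincreasing order of $\alpha_e$, keeping a cell when its column in $B$ is linearly independent of those already kept. Call the resulting set $K$. For $e\notin K$, let $v^e$ be the vector supported on $K\cup\{e\}$ with $Bv^e=0$ and $v^e_e=1$.

Lemma 1, applied to an integer multiple of $v^e$, gives a move $z$ supported on $K\cup\{e\}$. Independence forces $z_e\ne0$ and $v^e=z/z_e$. Moreover, every other cell in the support of $v^e$ was scanned before $e$. Therefore

$$2v^e\in\Lambda,\qquad \|v^e\|_1\le2m,\qquad \|v^e\|^2\le4m/\alpha_e.\tag{6}$$

The vectors $v^e$ with $e\in L\setminus K$ form a basis of $V$; let $d$ be their number. In these coordinates the lattice $\Lambda\cap V$ lies between $2\mathbb Z^d$ and $\mathbb Z^d$, and it is defined by linear equations modulo 2. Its Hermite normal form gives a lattice basis with coordinates in $\{0,1,2\}$. Let $P$ be the half-open parallelepiped spanned by this basis. By (6), every $p\in P$ has $\|p\|_1\le4mn^2$, and so

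$$\|p\|\le\|p\|_*\le4mn^2/\sqrt{T_1}\le4k^{-9/2}.\tag{7}$$

The sets $x+P$, $x\in\Lambda$, partition $\Lambda+V$. Write $\lfloor u\rfloor=x$ when $u\in x+P$. Rounding a continuous point to a table is an idea used by Dyer et al. (1997) for uniform tables with large margins. Here it is applied only in the directions of $V$.

**Stretching.** Let $G$ and $G'$ be the Gram matrices of the basis $(v^e)$ of $V$ for $\|\cdot\|$ and $\|\cdot\|_*$. Take Cholesky factorizations $G=C^\top C$ and $G'=(C')^\top C'$. The map $D:V\to V$ with matrix $C^{-1}C'$ satisfies $\|Dv\|=\|v\|_*$. Let $J=\det D$. If $d=0$, take $P=\{0\}$ and $J=1$.

Hadamard's inequality and (6) give $\det G\le\prod_{e\in L\setminus K}(4m/\alpha_e)$. Also $\|\sum t_ev^e\|_*^2\ge\sum t_e^2/T_2$, so $\det G'\ge T_2^{-d}$. Since $J^2=\det G'/\det G$, and $\alpha_e<T_2$ on $S$,

$$J\ge(4mT_2)^{-n/2}\prod_{e\notin K}\sigma_e.\tag{8}$$

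Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $V$ for $\|\cdot\|$ and $\|\cdot\|_*$, and define

$$\Psi u=u-\Pi u+D\Pi'u.$$

We have $\Psi u-u\in V$, and $\Psi(u+v)=\Psi u+Dv$ for $v\in V$. Thus $\Psi$ maps every translate of $V$ bijectively onto itself, with the same Jacobian $J$. The next lemma shows that it nearly preserves relative weights. Cells with $T_1\le\alpha_e\le T_2$ are allowed, so no gap between small and large counts is assumed.

LEMMA 5. *Let $x'\in\Lambda$, $u'\in x'+P$, $u=\Psi u'$ and $x=\lfloor u\rfloor$. If $\min(\|x\|,\|x'\|_*)\le R$, then $\big|\|x\|-\|x'\|_*\big|\le1$ and*

$$e^{-8/k}\rho'(x')\le\rho(x)\le e^{8/k}\rho'(x').$$

*Proof.* The four vectors lie in $x'+V$, so they have a common restriction $s$ to $S$. On $S$ we have $\alpha'_e=\alpha_e<T_1$. By Cauchy-Schwarz, $\|s\|_1\le\sqrt{nT_1}\,R\le k^{19/2}$.

The points $y=u'-\Pi u'$ and $y'=u'-\Pi'u'$ minimize $\|\cdot\|$ and $\|\cdot\|_*$, respectively, on $x'+V$. We first bound $y$ without reference to the weights in the norm; bounds of this kind are known from weighted least squares (Stewart, 1989).

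The vector $y=x'-\Pi x'$ is rational and $By=0$. By Lemma 1 it is a conformal sum $\sum t_iz^i$, with $t_i>0$ and moves $z^i$. No $z^i$ lies in $V$, since then $y-t_iz^i$ would be a shorter point of $x'+V$. Each $z^i$ therefore has a nonzero integer entry in $S$. It follows that $\sum t_i\le\|s\|_1$, and so $\|y\|_1\le2m\|s\|_1\le2k^{10}$. By (5) and the two minimizing properties,

$$\|y\|^2\le\|y'\|^2\le\|y'\|_*^2\le\|y\|_*^2\le\|y\|^2+4/k.$$

Orthogonality gives

$$\|u\|^2=\|y\|^2+\|\Pi'u'\|_*^2,\qquad \|u'\|_*^2=\|y'\|_*^2+\|\Pi'u'\|_*^2.$$

Hence $0\le\|u'\|_*^2-\|u\|^2\le4/k$. With (7), this shows that $\|x\|$, $\|u\|$, $\|u'\|_*$ and $\|x'\|_*$ are within 1 of one another. They are thus at most $R+1$, and

$$\big|\|x\|^2-\|x'\|_*^2\big|\le4/k+16(R+1)k^{-9/2}\le5/k.\tag{9}$$

For $e\in L$ we have $|x_e|\le(R+1)\sigma_e\le\alpha_e/2$. Furthermore,

$$\sum_{e\in L}\frac{|x_e|}{\alpha_e}\le\frac{\sqrt n\,(R+1)}{\sqrt{T_1}}\le2k^{-9/2},\qquad \sum_{e\in L}\frac{|x_e|^3}{\alpha_e^2}\le\frac{(R+1)^3}{\sqrt{T_1}}\le\frac{3}{2k}.$$

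By (4), $\sum_L\log\kappa(\alpha_e,x_e)$ is within $2/k$ of $-\sum_Lx_e^2/(2\alpha_e)$. The same estimates hold for $x'$ and $\alpha'$. The two quadratic sums differ by at most $5/(2k)$, because the terms from $S$ cancel in (9).

Lemma 3 applies to $\pm(x-x')\in\Lambda\cap V$ and gives $|\ell(x)-\ell(x')|\le16k^{-9/2}\le1/k$. Finally, the factors $\kappa$ from $S$ are identical in $\rho(x)$ and $\rho'(x')$. The errors add to less than $8/k$. □

**The algorithm.** Lemma 5 covers the tables with $\|x\|\le R$. For the rest we use a second proposal $q$. Independently for $e\notin K$, choose $x_e\in\mathbb Z$ with probability proportional to $e^{-|x_e|/(2\sigma_e)}$; this is a difference of two geometric variables. Put $x=\sum_{e\notin K}x_ev^e$. Since

$$\sum_{t\in\mathbb Z}e^{-|t|/(2\sigma)}\le5\sigma\qquad(\sigma\ge1),\tag{10}$$

every $x\in\Lambda$ has

$$q(x)\ge\exp\Big(-\tfrac12\sum_e|x_e|/\sigma_e\Big)\prod_{e\notin K}(5\sigma_e)^{-1}.\tag{11}$$

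We use this proposal only when the draw from $\mu'$ equals $a'$. This puts the same unknown normalizing constant into both branches.

**Generating from $\mu$**

Input: $a$, the capped problem, $P$, $\Psi$, $J$, $q$

1. **Choose** $h$ from $\mu'$, **let** $x'\leftarrow h-a'$
2. With probability $1/2$, **go to** step 6
3. **Choose** $p$ uniformly from $P$, **let** $x\leftarrow\lfloor\Psi(x'+p)\rfloor$
4. **If** $\|x\|\le R$, **return** $a+x$ with probability $\rho(x)/(2\rho'(x'))$
5. **Go to** step 1
6. **If** $x'\ne0$, **go to** step 1
7. **Choose** $x$ from $q$
8. **If** $x\in\Lambda$ and $\|x\|>R$, **return** $a+x$ with probability $\rho(x)/(2Jq(x))$
9. **Go to** step 1

In step 3 we find $x-x'$ by rounding down the coordinates of $\Psi(x'+p)-x'\in V$ in the lattice basis. Each visit to step 1 begins a *trial*.

THEOREM 1. *Suppose that $\Gamma$ is nonempty. After a deterministic set-up polynomial in the input length, the algorithm returns an exact draw from $\mu$ in at most 5 trials on average. A trial uses one draw from $\mu'$, whose population has size at most $k^{22}$, and $O(m^4)$ other operations.*

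*Proof.* The set-up consists of Lemma 2 and linear algebra, with square roots of rationals kept in symbolic form. Apart from step 1, a trial takes $O(m^4)$ operations.

The probability in step 4 is at most 1 by Lemma 5. For step 8, note that $\sum_e|x_e|/\sigma_e\ge\|x\|>R$. Lemma 4, (8) and (11) give

$$\frac{\rho(x)}{Jq(x)}\le e^{750n-R/2}(100mT_2)^{n/2}\le\exp\Big\{k\Big(750-\frac k2+\frac12\log(100k^{22})\Big)\Big\}<1,$$

because $k\ge10^4$. So the algorithm is well defined.

Put $Z'=\sum_{x\in\Lambda}\rho'(x)$, so that $\mu'(a'+x)=\rho'(x)/Z'$ and $Z'\ge\rho'(0)=1$. We claim that for every $x\in\Lambda$,

$$\Pr(\text{a trial returns }a+x)=\frac{\rho(x)}{4JZ'}.\tag{12}$$

This is clear if $\rho(x)=0$, so assume $\rho(x)>0$. If $\|x\|>R$, the probability is

$$\frac12\cdot\frac1{Z'}\cdot q(x)\cdot\frac{\rho(x)}{2Jq(x)},$$

as claimed.

Suppose instead that $\|x\|\le R$. On each translate of $V$, normalize Lebesgue measure so that translates of $P$ have volume 1. In step 3 the point $u'=x'+p$ has density $\rho'(\lfloor u'\rfloor)/Z'$. Hence $u=\Psi u'$ has density $\rho'(\lfloor\Psi^{-1}u\rfloor)/(JZ')$. By Lemma 5 this density is positive throughout $x+P$. The probability in question is therefore

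$$\frac12\int_{x+P}\frac{\rho'(\lfloor\Psi^{-1}u\rfloor)}{JZ'}\cdot\frac{\rho(x)}{2\rho'(\lfloor\Psi^{-1}u\rfloor)}\,du=\frac{\rho(x)}{4JZ'}.$$

This proves (12), so the returned table has law $\mu$.

It remains to bound the number of trials. By Lemma 4 and (10),

$$\Pr(\|x'\|_*>R-1)\le e^{750n-(R-1)/2}\big(5\sqrt{T_2}\big)^n\le e^{-k}.$$

If $\|x'\|_*\le R-1$ and step 3 is taken, Lemma 5 gives $\|x\|\le R$ and an acceptance probability of at least $e^{-8/k}/2$. A trial thus succeeds with probability at least $(1-e^{-k})e^{-8/k}/4>1/5$. □

## 4 Small populations

We still need exact draws from $\mu'$. The methods in this section are largely standard. The first lemma combines the sampler of Jerrum et al. (1986) with the rarely evaluated correction of Göbel et al. (2024).

LEMMA 6. *Given a simple graph on $\nu\ge2$ vertices that has a perfect matching, one can draw an exactly uniform perfect matching in expected bit time polynomial in $\nu$.*

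*Proof.* Let $Y\le2^{\nu^2}$ be the number of perfect matchings. By an *estimate* we mean the median of $2t+1$ fresh runs of (C), with $\varepsilon=1/(4\nu)$ and $\delta=1/4$, raised to 1 if it is smaller. Here $t\ge5$ will be chosen below. For a graph with a perfect matching, an estimate has relative error above $\varepsilon$ with probability at most $(3/4)^t$.

Build a matching $M$ by repeatedly matching the least unmatched vertex. Among its partners that leave a graph with a perfect matching, choose one with probability proportional to an estimate for that graph. Let $Q$ be the product of the probabilities of the choices made. Take an estimate $\widehat Y$ of $Y$, and accept $M$ with probability $\min\{1,1/(4Q\widehat Y)\}$.

The probability of building and accepting a given $M$ is

$$p(M)=\mathbb E\min\{Q,1/(4\widehat Y)\},$$

where the expectation is over the at most $\nu^2$ independent estimates used along the way to $M$. If all of them are accurate, then $Q\ge(1-2\varepsilon)^{\nu/2}/Y\ge3/(4Y)\ge1/(4\widehat Y)$. Put $p_0=\mathbb E[1/(4\widehat Y)]\ge1/(6Y)$. For every $M$ we obtain

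$$(1-\gamma)p_0\le p(M)\le p_0,\qquad \gamma=6\nu^22^{\nu^2}(3/4)^t.$$

Now draw a uniform $U$, and keep an accepted $M$ if $U\le\min_{M'}p(M')/p(M)$. In all other cases start again. The output is exactly uniform, and each attempt succeeds with probability at least $(1-\gamma)/6$.

The ratio has to be computed only when $U>1-\gamma$. One run of (C) uses $\operatorname{poly}(\nu)$ random bits, so its law can be found by enumeration. The law of a median then follows from binomial sums over the same values. All the $p(M)$ can thus be computed exactly in time $2^{\operatorname{poly}(\nu)}\operatorname{poly}(t)$. A sufficiently large polynomial $t$ in $\nu$ makes $\gamma\le1/2$ and makes $\gamma$ times this cost at most 1. □

The weights $w'$ have a number of digits that grows with $\log N$. The next proof keeps those digits out of the operation count for a draw.

LEMMA 7. *After a deterministic set-up polynomial in the input length, an exact draw from $\mu'$ takes an expected number of operations polynomial in $m$ alone.*

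*Proof.* Form a graph on the $\nu\le2k^{22}$ allele copies of the capped problem. For $(i,j)\in E$, join copies of $A_i$ and $A_j$ by an edge of weight $\omega=w'_{ij}$ if $i\ne j$, and $\omega=2w'_{ii}$ if $i=j$. Give a perfect matching the product weight $\omega(M)$. The perfect matchings that produce a table $h$ have total weight $W'(h)\prod_i(Ba')_i!$. It therefore suffices to sample $M$ in proportion to $\omega(M)$.

Put $\beta=1+\nu^{-2}$, and choose integers $c_e$ with $\beta^{-c_e-1}<\omega_e\le\beta^{-c_e}$. By (B),

$$\Delta(M):=c(M)-c(M_0)=\sum_{e\in M}s_e+\sum_Uz_U\big(|M\cap\delta(U)|-1\big).$$

All the terms are nonnegative, since each $U$ has odd size. Define $\widetilde\Delta(M)$ by replacing each $s_e$ and $z_U$ with the smaller of its floor and $\nu^4$. Then $0\le\widetilde\Delta\le\Delta$ and $\widetilde\Delta(M_0)=0$. If $\widetilde\Delta(M)<\nu^4$, no truncated term contributes, so $\Delta(M)\le\widetilde\Delta(M)+\nu^2$.

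Propose $M$ with probability proportional to $\beta^{-\widetilde\Delta(M)}$, and accept it with probability $\omega(M)\beta^{c(M_0)+\widetilde\Delta(M)}\le1$. The accepted matching has the required law. As $\beta^{\nu^4}\ge2^{\nu^2}$, the proposal has $\widetilde\Delta(M)<\nu^4$ with probability at least $1/2$. It is then accepted with probability at least $\beta^{-\nu/2-\nu^2}\ge e^{-2}$.

Up to an additive constant, $\widetilde\Delta(M)$ is a sum of integer edge costs between 0 and $(\nu+1)\nu^4$. So the proposal is given by positive integer edge weights with $\operatorname{poly}(\nu)$ digits.

We remove these weights by a standard construction going back to Valiant (1979). For an edge $uv$ of weight $b$, take a simple acyclic digraph of size $O(1+\log b)$ with source $u$, sink $v$, no arc $uv$, and exactly $b$ paths from $u$ to $v$. Split each internal node $x$ into adjacent vertices $x^-$ and $x^+$. Replace each arc $xy$ by the edge $x^+y^-$, where $u^+=u$ and $v^-=v$. The new vertices can be matched in $b$ ways using both $u$ and $v$, in one way using neither, and in no way using just one. Lemma 6, applied to the resulting graph of size $\operatorname{poly}(\nu)$, supplies the proposal. □

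## 5 Running time

**Merging alleles.** Mark the forbidden genotypes in a symmetric $m\times m$ zero-one matrix. Put two alleles in the same class when their rows are equal, and let $m_1,\ldots,m_r$ be the class sizes. Thus $r\le m$, and $r$ is at most one more than the number of alleles that occur in a forbidden genotype.

Whether an arrangement of the $2N$ copies respects $I_0$ depends only on which class occupies each position. Hence the table of pairs of classes follows HWP with structural zeros on $r$ alleles. Given the class at every position, the copies of each class are arranged uniformly in its positions, independently for different classes. This justifies the following procedure.

**Generating from $\pi_{I_0}$**

1. **Choose** the table of pairs of classes by Theorem 1 and Lemma 7. If $r=1$, this table is forced.
2. **For** each class $i$, divide its copies among the $r$ partner classes by drawing an $m_i\times r$ hypergeometric table.
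3. **For** each $i<j$, pair the copies assigned to classes $i$ and $j$ by drawing an $m_i\times m_j$ hypergeometric table.
4. **For** each class, pair its remaining copies by Method 1 of Huber et al. (2003).

A $p\times q$ hypergeometric table with given margins takes $(p-1)(q-1)$ univariate hypergeometric draws. The number of such draws in steps 2 to 4 is therefore at most

$$\sum_{i<j}(m_im_j-1)+\sum_i\frac{m_i^2+m_i}{2}\le\frac{m^2+m}{2}.\tag{13}$$

THEOREM 2. *There is an absolute constant $c$ with the following property. For any allele counts $\mathbf F$ and any set $I_0$ of structural zeros, a deterministic set-up taking time polynomial in $m$ and $\log N$ decides whether $\Gamma(\mathbf F,I_0)$ is empty. If it is not, independent exact draws from $\pi_{I_0}$ can be made in either of the following ways.*

(i) *Each draw uses at most $(m^2+m)/2$ hypergeometric draws and, on average, $O(m^2+r^c)$ other operations, of which $O(r^c)$ draw uniforms. These bounds do not depend on $N$.*

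(ii) *Each draw uses only fair random bits, and takes expected bit time polynomial in $m$ and $\log N$.*

*Proof.* Step 1 takes $O(r^c)$ expected operations, by Theorem 1 and Lemma 7 applied with $r$ alleles. Together with (13), this proves (i).

For (ii), apply Theorem 1 and Lemma 7 to all $m$ alleles without merging. The sampler of Lemma 7 needs only Lemma 6 and a coin whose probability is a rational of polynomial length. In the rest of a trial, reveal the digits of each uniform as they are needed, and increase the working precision until each floor or acceptance decision is determined. The tests $\|x\|\le R$ and $x\in\Lambda$ are exact rational computations.

Let $b$ be a sufficiently large polynomial in the input length. The entries of $\Psi$, the number $J$ and the acceptance probabilities can be evaluated to $t$ binary places in time polynomial in $b$, $t$ and the length of $x$. For the factorials we work with logarithms, using Stirling's series at large arguments and direct multiplication at small ones.

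In the lattice basis, $D$ and $D^{-1}$ have entries of absolute value at most $2^b$. So each row of $D$ has an entry of absolute value at least $2^{-b}/d$. Each coordinate rounded in a trial is therefore within $2^{-t}$ of an integer with probability at most $2^{O(b)-t}$. The same bound holds for the exponential variables whose floors give the geometric variables, and for the chance that a uniform lies within $2^{-t}$ of an acceptance probability. Both the required precision and the length of $x$ thus have geometric tails beyond $O(b)$. The expected bit cost is polynomial. □

*Remark 1.* At 2.65 uniforms per hypergeometric draw, part (i) gives $1.33(m^2+m)+O(r^c)$ uniforms on average. The second term is absent when $I_0$ is empty, which recovers the bound of Huber et al. (2003). The time per draw stays linear in the size of the table whenever $r=O(m^{2/c})$.

*Remark 2.* Without merging, the proof applies to every distribution $\mu$ in (2), for example to alternatives with unequal genotype viabilities. A draw then takes $O(m^c)$ expected operations. The set-up time and the expected bit time are polynomial in the input length.

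**The normalizing constant.** The same trials also estimate the probability that a random pairing avoids all forbidden genotypes.

COROLLARY 1. *If $\Gamma$ is nonempty and $0<\varepsilon<1$, then $\log\sum_{g\in\Gamma}W(g)$, and in particular $\log\pi(\Gamma)$, can be estimated within additive error $\varepsilon$ with probability at least $3/4$. The expected bit time is polynomial in the input length and $1/\varepsilon$.*

*Proof.* Let $\theta\ge1/5$ be the success probability of a trial. Summing (12) gives

$$\sum_{g\in\Gamma}W(g)=4\,\theta\,J\,Z'\,W(a).$$

We estimate $\theta$ within relative error $\varepsilon/8$ from $O(\varepsilon^{-2})$ trials. Up to an explicit factor, $Z'$ is the total weight $\sum_M\omega(M)$ from Lemma 7. After clearing denominators and removing the integer weights as in that proof, (C) estimates it to the same accuracy. Each estimate can be made to fail with probability at most $1/8$. The logarithms of the remaining factors, and of the constant in (1), are computed directly. □

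## 6 Conclusions

Exact draws from Hardy-Weinberg proportions can be made in expected polynomial time under any pattern of structural zeros. After set-up, the expected number of operations per draw has a bound that does not involve the population size. The reason is Theorem 1, which turns at most five draws, on average, for a population of size polynomial in $m$ into one exact draw for a population of any size.

The result concerns complexity. The thresholds in Section 3 were chosen to keep the estimates short, and the exponent inherited from (C) is large, so we do not claim that the algorithm competes with Markov chains or importance sampling on present data sets. It remains open whether $O(m^2)$ operations per draw suffice when an unrestricted number of homozygotes are lethal.
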